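# Aligned Incentives for Massive Multiplayer Competitions, Without Frozen Opponents

Claude

*Autonomous unpublished manuscript*

## Abstract

A rating system should never reward a player for placing lower. Ebtekar and Liu proved this property for their Elo-MMR system, under the hypothesis that everyone else's ratings are held fixed. In this paper, we remove that hypothesis. For logistic Elo-MMR with $n$ players per round and bounded ratings, we show that underperforming, with no ties involving the underperformer, remains strictly harmful for $(1-o(1))\log_{1/\lambda}n$ rounds, where $\lambda$ is explicit. This horizon is sharp, and over longer periods a lone player can gain an unbounded amount. We then give a variant of Elo-MMR that aligns incentives exactly, on every history and at every horizon. The variant stays robust, costs a constant factor more to compute, and provably tracks the original ratings in large contests.

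## 1. Introduction

In a ranked competition, one player's loss is another's gain. A contestant who gives up a place hands it to a rival, whose rating goes up. If the two meet again, the rival looks stronger than before, so any result against them earns more credit. Rating systems are built to forget old results, and by the second meeting the original loss may have faded while the rival's inflated rating survives. To know whether losing can pay, we have to follow its effects through the whole population.

Strategic play has been studied for several rating systems. Forišek [7] found that TopCoder's volatility parameter can reward deliberate bad results. For two-player games, Bodwin and Zhang [2] study the incentive to select opponents, and Shah [9] bounds the Elo rating attainable by rigging games. Langholf [8] shows that a win can lower a later Elo rating when updates overshoot. He also proves monotonicity for an alternative rating, computed as a fixed point from the entire record of pairwise results.

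For online rating of contests with many players, the strongest guarantee we know is the Aligned Incentives theorem for Elo-MMR, due to Ebtekar and Liu [6, Theorem 5.5]. It says that a player's rating is monotonic in their past rankings, provided three things are held fixed: participation, the other players' relative rankings, and *the other players' historical ratings*. The first two provisos express that only one player deviates. The third switches off the feedback described above, since the algorithm would in fact change those ratings.

**Our contributions.** We keep the first two provisos and let all ratings respond.

- *A sharp horizon for Elo-MMR.* With $n$ players per round and bounded honest ratings, underperformance by an untied player strictly hurts for $\log_{1/\lambda}n-O(\log\log n)$ rounds (Theorem 5.2). It can help after $\log_{1/\lambda}n+O(1)$ rounds (Theorem 5.4).
- *The size of the exploit.* With bounded honest ratings, throwing $L$ rounds gains $O(L/n)$ at any horizon (Theorem 5.3). This is tight for $L$ between a constant and $n$, and the gain is unbounded as $L\to\infty$ (Theorem 5.5).
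- *Unconditional aligned incentives.* A variant, cross-rated Elo-MMR, satisfies the theorem of [6] with the third proviso deleted and nothing added in its place (Theorem 5.6). One version has constant-factor overhead. A slower version stays as close to Elo-MMR as any incentive-aligned system can in the worst case, up to a constant factor (Theorem 5.7).

Two ideas are borrowed. Cross-rating adapts the partition method for impartial selection of Alon et al. [1], which is also used in peer assessment [5]. Our comparison arguments build on the principle that monotone maps commuting with translations don't amplify uniform errors; see Crandall and Tartar [4].

**Organization.** Section 2 recalls Elo-MMR and defines underperformance, and Section 3 presents cross-rating. Section 4 develops two lemmas for following a perturbation over time. Section 5 uses them to obtain our results, with the longer calculations deferred to the appendix.

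## 2. A Model of Underperformance

A **history** $E$ consists of rounds $t=1,\dots,T$, each with a set of players $\mathcal P_t$ and a ranking of them. Ties are allowed. We write $j\succ k$ if $j$ beats $k$, and $j\sim k$ if they tie or $j=k$.

**Definition 2.1.** A history $\hat E\ne E$ is an **underperformance** by $i$ if it has the same participants and the same relative rankings of players other than $i$, and none of $i$'s pairwise results (win, tie or loss) is better than in $E$. The rounds that differ are **thrown**.

We call $E$ the honest history. Hats mark quantities obtained by running the rating system on $\hat E$, for all players.

Now we recall Elo-MMR($\rho$) from [6]. Its hyperparameters are a performance deviation $\beta$, a drift $\gamma>0$, a transfer rate $\rho$, and a newcomer precision $W_0>0$. Unless stated otherwise, $\rho\in(0,\infty]$. We choose units in which newcomers have rating $0$ and $\beta=\pi/\sqrt3$. A player's $r$-th round uses the parameters

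$$\kappa_r=\frac1{1+\gamma^2W_{r-1}},\qquad W_r=\kappa_rW_{r-1}+\frac1{\beta^2},\qquad \delta_r^2=\beta^2+\frac1{\kappa_rW_{r-1}},$$

$$\alpha_r=\kappa_r^{1+\rho},\qquad \tau_r=(\kappa_r-\alpha_r)W_{r-1}.$$

None of these depends on the rankings.

**Performance estimation.** Suppose $j$ enters their $r$-th round with rating $\mu_j$. Let $a_j=\beta/\delta_r\le1$ and $F_j(p)=1/(1+e^{-a_j(p-\mu_j)})$. The loss, victory and draw **terms** are

$$l_j=-a_jF_j,\qquad v_j=a_j(1-F_j),\qquad d_j=l_j+v_j=-a_j\tanh\frac{a_j(p-\mu_j)}2.$$

We call $\mu_j$ their **center**. Each term is a strictly decreasing, 1-Lipschitz function of $p-\mu_j$ with values in $[-1,1]$. Also, $l_j<d_j<v_j=l_j+a_j$. Player $k$'s **performance** $p_k$ is the unique zero of

$$Q_k=\sum_{j\succ k}l_j+\sum_{j\sim k}d_j+\sum_{j\prec k}v_j.$$

**Belief update.** A player's **state** is the derivative $\Lambda$ of their negative log-posterior, and their **rating** is its zero. Initially $\Lambda_0(x)=W_0x$. Let $\psi(x)=\tanh(x/2)$. If round $t$ is the player's $r$-th, then the diffusion and update steps of [6] combine into

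$$\Lambda_t(x)=\alpha_r\Lambda_{t-1}(x)+\tau_r(x-\mu_{t-1})+\psi(x-p_t).\tag{1}$$

Absent players keep their state. Since $0<\psi'\le\frac12$, the slope of $\Lambda_t$ lies between $\tau_r$ and $H_r$, where $H_0=W_0$ and $H_r=\alpha_rH_{r-1}+\tau_r+\frac12$.

**Constants.** The map $W_{r-1}\mapsto W_r$ sends $(0,\infty)$ into $[\beta^{-2},\beta^{-2}+\gamma^{-2}]$ and is a contraction there. Hence $W_r,\delta_r,\alpha_r,\tau_r$ converge geometrically, with $\alpha_r\to\alpha<1$ and $\tau_r\to\tau>0$. In particular, $\tau_*:=\inf_r\tau_r$ and $a_*:=\inf_r\beta/\delta_r$ are positive. The recursion for $H_r$ then gives geometric convergence to $(\tau+\frac12)/(1-\alpha)$, and so

$$\lambda_r:=\alpha_r+\frac{\tau_r}{H_{r-1}}\quad\text{converges geometrically to}\quad\lambda:=\frac{2\tau+\alpha}{2\tau+1}\in(0,1).$$

We call $\lambda$ the **retention rate**.

A history is **$R$-bounded** if all of its Elo-MMR ratings lie in $[-R,R]$. The letters $c,C$ denote positive constants depending only on the hyperparameters, and $M$ denotes a factor of the form $e^{C(R+1)}$. All three may change between occurrences. Since each $\lambda_r>0$ and $\sum_r|\lambda_r-\lambda|<\infty$,

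$$c\lambda^h\le\lambda_{r+1}\cdots\lambda_{r+h}\le C\lambda^h\qquad\text{for all }r,h\ge0.\tag{2}$$

**Lemma 2.2.** *Let $\Delta=|p_t-\mu_{t-1}|$. Update (1) moves the rating toward $p_t$, by at least $c\min(\Delta,1)$ and at most $\min(\Delta,1/\tau_*)$.*

*Proof.* By symmetry, take $p_t\ge\mu_{t-1}$. Then $\Lambda_t(\mu_{t-1})=-\psi(\Delta)$ and $\Lambda_t(p_t)\ge0$, so $\mu_t\in[\mu_{t-1},p_t]$. The slope bounds put the step between $\psi(\Delta)/H_r$ and $\psi(\Delta)/\tau_r$. ∎

## 3. A cross-rated algorithm for skill estimation

To break the feedback loop, we'll score each player against ratings that they had no part in producing.

Fix a family of sets of players, called **panels**. Assign to each player $i$ a panel $A(i)$ that *doesn't contain* $i$. Each player keeps one **shadow** state per panel, along with a **public** state. The zero $\nu_{i,t}$ of the public state is the published rating. To allow subsampling, each round also has a set $S_t\subseteq\mathcal P_t$, equal to $\mathcal P_t$ by default. Panels, assignments and samples are chosen without looking at the rankings.

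To **update** one of $k$'s states **against** a set $S$, we keep only the terms of $Q_k$ indexed by $S\cup\{k\}$, find the zero, and apply (1). The self-tie term $d_k$ is always centered at the rating of the state being updated. Its presence guarantees that the zero exists [6, Theorem 3.2].

> **Algorithm 1: Cross-rated Elo-MMR**
>
> For each round $t$, and each $k\in\mathcal P_t$ in parallel, reading only ratings from before the round:
>
> 1. For each panel $A$, update $k$'s $A$-shadow state against $S_t\cap A$, centering opponents at their $A$-shadow ratings.
> 2. Update $k$'s public state against $S_t$, centering opponents at their $A(k)$-shadow ratings.

Two specializations will serve as our examples.

**Random halves.** On registration, each player joins one of two panels by a fair coin toss, and is assigned the other panel. Each participant of round $t$ is placed in $S_t$ independently, with a chosen probability $\pi_t\in(0,1]$.

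**Leave-one-out.** The panel $A(i)$ contains everyone except $i$, and $S_t=\mathcal P_t$. This version is deterministic and treats players symmetrically, but needs as many panels as there are players.

## 4. Perturbations over time

Near the top or bottom of the standings, a single place can change a performance by a constant, however large the round is. Fortunately, $\psi$ flattens out at least as fast as the terms of $Q_k$ do. As a result, every place has an $O(1/n)$ effect on the belief update.

**Lemma 4.1.** *Let $Q$ be a sum of $m$ terms centered in $[-R,R]$, and let $K=8e^{2R}/a_*^2$. If $\eta\ge0$ and $Q(\hat y)\ge Q(y)-\eta$, then*

$$\psi(x-\hat y)\ge\psi(x-y)-K\eta/m\qquad\text{for all }|x|\le R.$$

*Proof.* The case $\hat y\le y$ is immediate, so let $\hat y>y$. The standard logistic density at $u$ lies between $\frac14e^{-|u|}$ and $e^{-|u|}$. Hence, for $|x|\le R$,

$$\tfrac12e^{-R-|u|}\le\psi'(x-u)\le2e^{R-|u|}.\tag{3}$$

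Since $a_j\le1$, the slope of each term has magnitude at least $a_j^2F_j(u)(1-F_j(u))\ge\frac14a_*^2e^{-R-|u|}$. Therefore $\psi'(x-u)\le-KQ'(u)/m$. Integrate from $y$ to $\hat y$. ∎

The next lemma tracks two competing effects on one player. The offset $U_t$ accounts for inflation, which accumulates but is never amplified. The penalty $\varphi_s$ accounts for a bad result, which fades no faster than the retention rate.

**Lemma 4.2.** *Apply (1) to two performance sequences $p_s,\hat p_s$ over the same rounds, and suppose the first yields ratings $\mu_s\in[-R,R]$. Let $0=U_0\le U_1\le\cdots$ and $\varphi_s\ge0$. Assume that in each round $s\le t$ which the player enters,*

$$\psi(x+U_{s-1}-\hat p_s)\ge\psi(x-p_s)+\varphi_s-\tau_*(U_s-U_{s-1})\qquad\text{for all }|x|\le R.\tag{4}$$

*Then*

$$\hat\mu_t\le\mu_t+U_t-c\sum_s\lambda^{h(s,t)}\varphi_s,$$

*where the sum is over those rounds, and $h(s,t)$ counts the rounds in $(s,t]$ that the player enters.*

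*Proof.* Set $z_0=0$. Let $z_s=\lambda_rz_{s-1}+\varphi_s$ if $s$ is the player's $r$-th round, and $z_s=z_{s-1}$ if the player is absent. We claim that

$$\hat\Lambda_s(x+U_s)\ge\Lambda_s(x)+z_s\qquad\text{for all }|x|\le R.\tag{5}$$

If the player has entered $r$ rounds by time $s$, then (5) at $x=\mu_s$ and the slope bound imply

$$\hat\mu_s\le\mu_s+U_s-z_s/H_r.\tag{6}$$

The claim holds at $s=0$. It survives an absence because $\hat\Lambda$ is increasing. In the player's $r$-th round, we use (4) together with (5) and (6) at time $s-1$:

$$\begin{aligned}\hat\Lambda_s(x+U_s)\ge{}&\alpha_r\big(\Lambda_{s-1}(x)+z_{s-1}\big)+\tau_r\Big(x-\mu_{s-1}+U_s-U_{s-1}+\frac{z_{s-1}}{H_{r-1}}\Big)\\&+\psi(x-p_s)+\varphi_s-\tau_*(U_s-U_{s-1})\\ \ge{}&\Lambda_s(x)+z_s.\end{aligned}$$

This proves (5). The lemma follows from (6), (2) and $H_r\le C$. ∎

Note that only the first run needs bounded ratings. A deviating player may sink as low as they like.

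## 5. Theoretical Properties

We first determine how far Elo-MMR itself aligns incentives, and then show that cross-rating removes the limitations.

### 5.1 Aligned incentives in Elo-MMR

We begin with a single round. The total benefit that a player hands to opponents is at most proportional to the harm they do to themselves, no matter how many places they drop.

**Lemma 5.1.** *Fix a round with all centers in $[-R,R]$. Move $i$ from one untied position to a lower untied position, keeping the centers fixed, and let the performances change from $p_k$ to $\tilde p_k$. Define*

$$\varphi=\min_{|x|\le R}\big[\psi(x-\tilde p_i)-\psi(x-p_i)\big],\qquad b_k=\max_{|x|\le R}\big[\psi(x-p_k)-\psi(x-\tilde p_k)\big]\quad(k\ne i).$$

*Then $\varphi>0$, each $b_k\ge0$, and $\sum_{k\ne i}b_k\le M\varphi$.*

The proof is in the appendix. Each beneficiary is only one of $n$ players in a later round, so this benefit comes back diluted by a factor of $n$.

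**Theorem 5.2 (Aligned Incentives up to the Horizon).** *Let $E$ be $R$-bounded, and let $\hat E$ be an underperformance by $i$, with $i$ untied in both versions of each thrown round. Suppose that after the first thrown round, every round has at least $n$ players and nobody enters more than $h$ rounds. If $n\lambda^h>Mh$, then Elo-MMR gives $\hat\mu_{i,T}<\mu_{i,T}$.*

*In particular, the conclusion holds in each of these cases:*

*(a) $n\ge16$ and $h\le\log_{1/\lambda}n-C(R+\ln\ln n)$;*

*(b) nobody enters more than $c\ln n$ rounds in the whole history, with no assumption on the ratings.*

*Proof.* Let $\tilde Q_{k,t}$ be the performance function formed from the altered ranking and the honest centers, and let $\tilde p_{k,t}$ be its zero. In thrown rounds, take $\varphi_t$ and $b_{k,t}$ from Lemma 5.1. Set all the remaining values, including $b_{i,t}$, to zero. Define

$$B_{k,t}=\frac1{\tau_*}\sum_{s\le t}b_{k,s},\qquad\eta_t=\sum_{j\in\mathcal P_t}B_{j,t-1},\qquad U_t=\frac K{\tau_*}\sum_{s\le t}\frac{\eta_s}{|\mathcal P_s|}.$$

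We show by induction on $t$ that every player $k$ satisfies (4) with offsets $U_t+B_{k,t}$. The penalties are $\varphi_t$ for $k=i$, and zero for everyone else.

Suppose this holds before round $t$. By Lemma 4.2, $\hat\mu_{j,t-1}\le\mu_{j,t-1}+U_{t-1}+B_{j,t-1}$ for all $j$. The terms are decreasing and 1-Lipschitz, so for each $k\in\mathcal P_t$,

$$0=\hat Q_{k,t}(\hat p_{k,t})\le\tilde Q_{k,t}(\hat p_{k,t}-U_{t-1})+\eta_t.$$

Applying Lemma 4.1 to $\tilde Q_{k,t}$ gives, for $|x|\le R$,

$$\psi(x+U_{t-1}-\hat p_{k,t})\ge\psi(x-\tilde p_{k,t})-\tau_*(U_t-U_{t-1}).$$

For $k=i$, the first term on the right is at least $\psi(x-p_{i,t})+\varphi_t$. For $k\ne i$, it is at least $\psi(x-p_{k,t})-\tau_*(B_{k,t}-B_{k,t-1})$. Adding $B_{k,t-1}\ge0$ to the argument on the left preserves the inequality, which completes the induction.

Let $\Phi=\sum_t\varphi_t>0$. We have $\eta_t=0$ up to and including the first thrown round. After that, each player contributes to at most $h$ of the $\eta_t$. By Lemma 5.1,

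$$U_T\le\frac{Kh}{\tau_*n}\sum_kB_{k,T}\le\frac{Mh}n\Phi.$$

Lemma 4.2 for player $i$ now yields

$$\hat\mu_{i,T}-\mu_{i,T}\le\Big(\frac{Mh}n-c\lambda^h\Big)\Phi.$$

This is negative under the hypothesis, after absorbing $1/c$ into $M$.

Case (a) follows by taking logarithms. For (b), let $h\ge1$ be the largest number of rounds that anyone enters. Lemma 2.2 lets us take $R=h/\tau_*$. Then $Mh\lambda^{-h}\le e^{Ch}$, which is less than $n$ if $h\le c\ln n$ with $c$ small enough. ∎

At longer horizons, the same method bounds the gain. This bound permits arbitrary ties, and it covers coalitions too.

**Theorem 5.3.** *Let $E$ be $R$-bounded, and let $\hat E$ have the same participants. Suppose that in round $t$, nobody's result improves against more than $u_t$ opponents. (This holds if at most $u_t$ players underperform in that round.) Then for every player $k$,*

$$\hat\mu_{k,T}-\mu_{k,T}\le\frac K{\tau_*}\sum_{t\le T}\frac{u_t}{|\mathcal P_t|}.$$

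*Proof.* Let $U_t$ be the right-hand side summed up to round $t$. If $\hat\mu_{j,t-1}\le\mu_{j,t-1}+U_{t-1}$ for all $j$, then $v_j-l_j\le1$ gives

$$0=\hat Q_{k,t}(\hat p_{k,t})\le Q_{k,t}(\hat p_{k,t}-U_{t-1})+u_t.$$

Lemma 4.1 gives (4) with no penalty, and Lemma 4.2 continues the induction. ∎

### 5.2 Exploits beyond the horizon

The next two theorems, proved in the appendix, show that these bounds can be attained. Both constructions start from a population of newcomers and work for every choice of hyperparameters.

In the first, a player gives one place to a rival, competes elsewhere until the loss is forgotten, and then meets the rival again.

**Theorem 5.4.** *For all large odd $n$, there is a $C$-bounded history with $n$ players per round and no ties, in which dropping one place in one round strictly raises $i$'s final Elo-MMR rating. After that round, nobody enters more than $\log_{1/\lambda}n+C$ rounds.*

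Thus, for every sufficiently large fixed $R$, the horizon is $(1+o(1))\log_{1/\lambda}n$. In the second construction, a player repeatedly inflates a pool of opponents and then joins it.

**Theorem 5.5.** *For all large $n$ and all $L\ge1$, there is a $0$-bounded history with $n$ players per round, in which $i$ can throw $L$ rounds to gain at least*

$$\tfrac12\ln(1+cL/n)-C/n.$$

*The history has at most $C(L+\ln n)$ rounds. If $L\le n$, then the altered history is $C$-bounded.*

For $C\le L\le n$, this gain is at least $cL/n$, matching Theorem 5.3. For fixed $n$, it grows without bound in $L$. An unconditional theorem therefore requires a change to the algorithm.

### 5.3 Unconditional aligned incentives

Cross-rating supplies that change. The next theorem covers every version of the system in [6], including $\rho=0$ and the Gaussian version Elo-MM$\chi$. The latter has the form (1) with $\alpha_r=0$, $\tau_r=\kappa_rW_{r-1}$ and $\psi(x)=x/\beta^2$. Its terms are again strictly decreasing functions of $p-\mu_j$, with $l_j<d_j<v_j$ [6, Lemma 3.1].

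**Theorem 5.6 (Unconditional Aligned Incentives).** *In cross-rated Elo-MMR, for every choice of panels and samples, every history, and every underperformance by a player $i$,*

$$\hat\nu_{i,T}\le\nu_{i,T}.$$

*The inequality is strict if, in some round $t$, $i$'s result worsens against a member of $S_t$. In particular, it is always strict without subsampling.*

*Proof.* Let $A=A(i)$ and $k\ne i$. Apart from parameters that don't depend on rankings, the update of $k$'s $A$-shadow state reads only three things: that state, the $A$-shadow ratings of members of $A$, and $k$'s results against members of $A$. Since $i\notin A$, induction on $t$ shows that all these states agree in the two histories.

The opponents' centers in $i$'s public updates are therefore unchanged, and we can finish as in [6]. Suppose $i$'s public states satisfy $\hat\Lambda_{t-1}\ge\Lambda_{t-1}$ pointwise, so that $\hat\nu_{i,t-1}\le\nu_{i,t-1}$. Then neither the self-tie term nor any opponent's term is larger in $\hat E$. Hence $\hat p_t\le p_t$, and (1) gives $\hat\Lambda_t\ge\Lambda_t$.

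A worse result against a sampled opponent makes the last two inequalities strict. Strictness persists in later rounds because $\alpha_r+\tau_r>0$. ∎

The theorem holds for each outcome of the coin tosses, so the panels needn't be kept secret. It also holds for each underperformance separately, so choosing adaptively which rounds to throw doesn't help.

### 5.4 Accuracy, robustness and runtime

It remains to check that cross-rating produces nearly the same ratings as Elo-MMR. We return to the logistic model with $\rho>0$. No statistical assumption on the rankings is needed.

**Theorem 5.7.** *Fix an $R$-bounded history, and let $N=\sum_t|\mathcal P_t|$.*

*(a) Use random halves with $\pi_t|\mathcal P_t|\ge m$ in every round, and let $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$, for all $i$ and $t$,*

$$|\nu_{i,t}-\mu_{i,t}|\le Mt\sqrt{\frac{\ln(6N/\varepsilon)}m}.$$

*(b) Use leave-one-out. If $i$ enters $h$ rounds, each with at least $n\ge2$ players, then $|\nu_{i,T}-\mu_{i,T}|\le Mh/n$.*

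*(c) The order $h/n$ is optimal. Take any rating system in which underperformance never raises the player's own rating. For large $n$ and $C\ln n\le h\le n$, it differs from Elo-MMR by at least $ch/n$ on some $C$-bounded history of at most $h$ rounds, each with $n$ players.*

*Proof.* Fix a panel $A$. Consider the $A$-shadow states of all players, and the public states of the players assigned to $A$. For an update in round $t$ of one such state, belonging to $k$, let $\bar Q$ be the sum of the terms it uses, recentered at the ordinary Elo-MMR ratings. Let $\epsilon_t$ be the maximum over these updates of

$$|\bar Q(p_{k,t})|\,/\,(\text{number of terms in }\bar Q),$$

where $p_{k,t}$ is the ordinary performance. Put $U_t=(K/\tau_*)\sum_{s\le t}\epsilon_s$.

We claim that each of these states has a rating within $U_t$ of its owner's ordinary rating. If this holds at time $t-1$, then the performance $\hat p$ computed by the update satisfies

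$$\bar Q(\hat p-U_{t-1})\ge0\ge\bar Q(p_{k,t})-|\bar Q(p_{k,t})|.$$

Lemmas 4.1 and 4.2 give the upper bound at time $t$. The lower bound follows by symmetry, since reversing all rankings negates all ratings in both algorithms.

For (a), let $\ell=\ln(6N/\varepsilon)$ and $m_t=\pi_t|\mathcal P_t|$. We may assume $m\ge C\ell$, since Lemma 2.2 always bounds the error by $2t/\tau_*$. In a given update, opponents are included according to independent indicators $\xi_j$ with a common mean $\pi\in\{\pi_t,\pi_t/2\}$. Let $q_j\in[-1,1]$ be the value of $j$'s ordinary term at $p_{k,t}$. These values are deterministic and sum to zero, so

$$\bar Q(p_{k,t})=(1-\pi)q_k+\sum_{j\ne k}(\xi_j-\pi)q_j.$$

The random summands are centered, bounded by 1, and have total variance at most $m_t$. By Bernstein's inequality [3], $|\bar Q(p_{k,t})|\le C\sqrt{m_t\ell}$ except with probability $e^{-\ell}$. By Chernoff's bound, $\bar Q$ has at least $m_t/4$ terms except with probability $e^{-m_t/16}\le e^{-\ell}$. A union bound over all $3N$ updates gives $\epsilon_t\le C\sqrt{\ell/m}$ for both panels and all $t$.

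For (b), take $A=A(i)$. If $i\notin\mathcal P_t$, no term is omitted, so $\epsilon_t=0$. Otherwise at most one term is omitted, so $\epsilon_t\le1/(n-1)$.

For (c), apply Theorem 5.5 with $L$ a small constant fraction of $h$. Elo-MMR rates $i$ higher by at least $ch/n$ on the altered history, whereas the given system doesn't rate $i$ higher at all. On one of the two histories, they differ by at least half of that gain. ∎

**Robust response.** Public ratings follow the unmodified update (1). By Lemma 2.2, no round changes them by more than $1/\tau_*$.

**Runtime.** With random halves, each player stores three states. Their three performance equations contain at most $2|S_t|+3$ terms in total. The cost is thus a constant multiple of that of Elo-MMR on the same sample, and is linear in $|\mathcal P_t|$ for a fixed sample size. All updates within a round can run in parallel.

## 6. Conclusions

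Once opponents' ratings respond, Elo-MMR aligns incentives up to a logarithmic horizon, whose leading constant is set by its retention rate. Beyond that horizon, it can be exploited. Cross-rating restores the guarantee at all horizons for a constant factor in cost.

Some questions remain. Our quantitative bounds concern the logistic model, and their constants grow exponentially with the rating range, so they describe scaling rather than practical error bars. We haven't measured the predictive accuracy of cross-rating on real data. Finally, Theorem 5.6 concerns a single player with fixed participation. It doesn't address coalitions or the strategic choice of contests.

## Appendix

**Proof of Lemma 5.1.** Move $i$ past one class of mutually tied opponents at a time. Each $b_k$ arises from at most one such step, while $\varphi$ is at least the sum of the steps' own values of $\varphi$. So it suffices to move $i$ from just above a single class $D$ to just below it.

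The members of $D$ share one function $Q_D$, which becomes $\tilde Q_D=Q_D+a_i$. Meanwhile, $\tilde Q_i=Q_i-\sum_{k\in D}a_k$, and nobody else is affected. Thus $I=[\tilde p_i,p_i]$ and $J=[p_D,\tilde p_D]$ are nondegenerate intervals, which gives $\varphi>0$ and $b_k\ge0$. From $l_j<d_j<v_j$ we get $Q_i>Q_D$ and $\tilde Q_i<\tilde Q_D$. Hence $p_i>p_D$ and $\tilde p_i<\tilde p_D$, so $I$ and $J$ share a point $y_0$.

Let $g=\sum_ja_j^2F_j(1-F_j)$, summed over all participants. Every performance function of this round satisfies $g\le-Q'\le2g$. Therefore

$$\int_Jg\le1,\qquad\int_Ig\ge\frac{a_*|D|}2.\tag{7}$$

Also $|(\ln g)'|\le1$, since each summand has this property.

We next bound $g$ from below on $J$. For $y\in J$, the inequalities $\tilde Q_D(y)\ge0\ge Q_D(y)$ imply

$$\sum_ja_j(1-F_j(y))\ge\sum_{k\in D}a_kF_k(y),\qquad\sum_ja_jF_j(y)\ge\sum_{k\in D}a_k(1-F_k(y)).$$

If all $F_j(y)\ge\theta$, the first of these gives $g(y)\ge a_*^2\theta^2|D|$. If all $1-F_j(y)\ge\theta$, the second gives the same bound. Depending on the sign of $y$, one alternative holds with $\theta=e^{-R}/2$. When $|y|\ge R$, it holds with $\theta=1/2$. Together with (7), this shows

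$$g(y_0)\ge|D|/M,\qquad|J|\le2R+4/a_*^2.\tag{8}$$

Throughout $J$, both $g(y)$ and $e^{-|y|}$ are therefore within a factor $M$ of their values at $y_0$. By (7), $|J|\le M/g(y_0)$, and then (3) gives

$$\sum_{k\in D}b_k\le2e^R|D|\int_Je^{-|y|}\,dy\le M\frac{|D|e^{-|y_0|}}{g(y_0)}.$$

On the other hand, (3) gives $\varphi\ge e^{-|y_0|}\min(1,|I|)/M$. If $|I|\le1$, then $g\le e\cdot g(y_0)$ on $I$, so (7) gives $|I|\ge c|D|/g(y_0)$. If $|I|>1$, we use $1\ge|D|/(Mg(y_0))$ from (8). In both cases,

$$\varphi\ge\frac{|D|e^{-|y_0|}}{Mg(y_0)}.$$

Comparing the last two displays proves the lemma. ∎

Both exploits use the following elementary estimate. For $a\in[a_*,1]$, $b\in[0,1]$ and $m\ge C$,

$$ma\tanh(az/2)=b\quad\Longrightarrow\quad cb/m\le z\le Cb/m.\tag{9}$$

**Proof of Theorem 5.4.** Write $n=2m+1$. Apart from three players $i,j,j^*$, every participant is a newcomer who plays once. The honest history is as follows.

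1. In the first round, $j^*$ takes the median place.
2. In the second round, $i$ takes the median place, with $j$ immediately below.
3. In each of $h-1$ further rounds, $i$ takes the median place among newcomers.
4. In the last round, $i$ takes the median place, with $j^*$ above and $j$ below.

The underperformance swaps $i$ and $j$ in the second round.

In a round of newcomers, a player who beats exactly $b$ others has $F(p)=(b+1)/(n+1)$. The median therefore receives rating $0$. The next player has performance $-a^{-1}\ln(1+2/m)$, where $a=\beta/\delta_1$. By Lemma 2.2, that player's rating lies in $[-C/n,-c/n]$.

*The honest run.* Player $i$ has rating $0$ until the last round. In that round, the newcomers' terms cancel at $p=0$. Players $j$ and $j^*$ have each played once, so $a_j=a_{j^*}$ and

$$Q_i(0)=a_j\big(\tfrac12-F_j(0)\big)\le-c/n.$$

Since $|Q_i'|\le n$, we have $p_i\le-c/n^2$. By Lemma 2.2, the final rating is at most $-c/n^2$. Nobody's rating changes more than twice, so this history is $(2/\tau_*)$-bounded.

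*The altered run.* Now $j$ and $j^*$ both enter the last round with rating $0$. We index $i$'s rounds by $r=1,\dots,h+1$ and omit hats. For $r\ge2$, the opponents form $m$ pairs with center $0$ and equal scale, one member above $i$ and one below. A pair of scale $a$ contributes $-a\tanh(ap/2)$ to $Q_i$. Hence $p_r\in[\mu_{r-1},0]$ and

$$ma_*\tanh(a_*|p_r|/2)\le|\mu_{r-1}|.$$

By Lemma 2.2, all of $i$'s ratings and performances stay in $[p_1,0]\subseteq[-C/n,0]$. By (9), $|p_r|\le C|\mu_{r-1}|/n$.

On this interval, $\psi'(x-p_r)\ge\frac12(1-C/n)$, so (1) gives $\Lambda_r'\ge(1-C/n)H_r$. Writing $Z_r=\Lambda_r(0)\ge0$, we obtain $|\mu_r|\le(1+C/n)Z_r/H_r$. Consequently, for $r\ge2$,

$$Z_r=\alpha_rZ_{r-1}+\tau_r|\mu_{r-1}|+\psi(|p_r|)\le(1+C/n)\lambda_rZ_{r-1}.$$

Since $Z_1\le C/n$, (2) shows that the final rating is at least $-C\lambda^h/n$ whenever $h\le n$. Take $h=\lceil\log_{1/\lambda}n+C'\rceil$ with $C'$ a large enough constant. Then the altered rating exceeds $-c/n^2$, and hence exceeds the honest rating. ∎

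**Proof of Theorem 5.5.** In the honest history, every round is a tie among all of its participants, so all ratings stay at $0$. We describe the schedule along with the altered run. A **pool** of $n-1$ players always compete together and tie with one another, so they share a rating $w$. Let $y$ be $i$'s rating.

*Tied rounds.* Suppose $i$ ties with $n-1$ players who share a state and a round count, and whose rating is $y+\Delta$ with $\Delta\ge0$. The common performance $p\in[y,y+\Delta]$ satisfies

$$(n-1)a\tanh\frac{a(y+\Delta-p)}2=a_i\tanh\frac{a_i(p-y)}2\le\min(1,\Delta).$$

By (9), $y+\Delta-p\le C\min(1,\Delta)/n$. For large $n$, Lemma 2.2 then shows that:

- $i$ rises by at least $c\min(1,\Delta)$;
- the others fall by at most $C\min(1,\Delta)/n$;
- the two ratings don't cross.

*Inflating the pool.* We repeat the following block $L$ times, maintaining $-1\le y\le0\le w$ between blocks.

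First, $i$ plays the pool and throws the round by finishing last. The pool's performance satisfies

$$(n-1)a\tanh\frac{a(p-w)}2=a_i(1-F_i(p)).$$

By (9), $0<p-w\le C/n\le1$. Since $y\ge-1$, the right-hand side is then at least $ce^{-w}$. By (9) and Lemma 2.2, $w$ rises by between $ce^{-w}/n$ and $C/n$. In particular, $e^w$ rises by at least $c/n$. Player $i$'s performance is below $y$, and their rating falls by at most $1/\tau_*$.

Next, $i$ plays a constant number of tied rounds, each against $n-1$ fresh newcomers. By the estimate for tied rounds, this restores $y\in[-1,0]$. The pool is unaffected.

After $L$ blocks, the pool's rating $w_L$ satisfies

$$\ln(1+cL/n)\le w_L\le CL/n.$$

*Joining the pool.* Finally, $i$ plays tied rounds with the pool until $w-y\le1/n$. The gap starts at no more than $w_L+1$, and each round shrinks it by at least $c\min(1,w-y)$. So this takes at most $C(L+\ln n)$ rounds.

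The pool's total fall is at most $C/n$ times $i$'s total rise, which is at most $w_L+1$. For large $n$, player $i$ therefore ends with

$$y\ge w_L-\frac{C(w_L+1)}n-\frac1n\ge\frac12\ln\Big(1+\frac{cL}n\Big)-\frac Cn.$$

All ratings in the altered run lie in $[-1-1/\tau_*,\,w_L]$, so that run is $C$-bounded when $L\le n$. ∎
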